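# Realizable dissipation functions of overdamped computers in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed computer dissipates different amounts of work on different input distributions. We determine which of these dissipation functions are possible when a given logical map must be completed in a given time. Our computer stores its logical state in narrow wells of an overdamped particle and may apply arbitrary smooth forces. It also has a finite internal memory, which can be updated arbitrarily fast subject to the second law. In the limit of vanishing tolerance, we give necessary and sufficient inequalities for realizability, for every stochastic map and every duration. The optimal-transport speed limit is the part of this family that ignores the logic. We show that the minimal dissipation of any slow computation is given, to leading order, by a finite linear program. We also find the exact asymptotic tradeoff between speed, accuracy and dissipation for a NOT gate with uniform input. For wells a distance $\ell$ apart, diffusion constant $D$ and large duration $\tau$, the usual $1/\tau$ cost disappears exactly when the error probability reaches $\ell/\sqrt{\pi D\tau}$.

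## 1. Introduction

Stochastic thermodynamics makes it possible to study computers that operate far from equilibrium [1, 2]. One of its lessons is that dissipation depends on how a device is used. Kolchinsky and Wolpert [3] considered a fixed process that implements a stochastic map $G$. If its least dissipative input distribution $q$ has full support, they showed that any other distribution $p$ dissipates

$$W(p)=W(q)+\mathrm{KL}(p\Vert q)-\mathrm{KL}(Gp\Vert Gq). \tag{1}$$

The physics of the device enters only through the map $G$, the *prior* $q$ and the *residual* $W(q)$. This decomposition has since been applied to circuits, quantum processes, periodic machines and worst-case design [4–7].

Equation (1) does not say which maps, priors and residuals can occur together. With unlimited time and hidden states, the second law is the only restriction [8–10]. For this reason, studies of the best prior often set the residual to zero [7].

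A separate line of research treats finite time. The least dissipation needed to move an overdamped system from one distribution to another is a squared Wasserstein distance divided by the duration [11, 12]. This result and its discrete analogs give optimal protocols for erasure, measurement and feedback [13–15]. However, a computer must act correctly on every input, which is more than moving one distribution. A NOT gate leaves the uniform distribution unchanged, so the transport bound for it is zero.

Here we ask the question that joins these two subjects. Given a map and a duration, which functions $W$ can a computer have? In particular, what is the smallest residual compatible with a given prior?

We answer these questions for overdamped dynamics with narrow wells, unrestricted forces and a fast internal memory. The idea is to follow the position of the particle together with the Bayesian posterior of the input. Net motion dissipates work. Diffusion can carry different inputs in opposite directions with no net motion, but it blurs the posterior. We derive inequalities that express this tradeoff and prove that there are no other constraints (Theorem 1). We then evaluate the minimal dissipation for fast and slow computations (Theorem 2), and for a slow noisy NOT gate (Theorem 3).

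The closest earlier work that we know of is by Klinger and Rotskoff [16], who formulate multi-bit gates as transport problems. Simultaneous optimal transport [17] also moves several distributions with one kernel, but it charges for displacement rather than entropy production. One special case of our results follows from known ones: for a deterministic map, the lower bound can be obtained by applying [11] to each preimage separately, using the decomposition in [4]. The new phenomena arise when the map is noisy, even slightly.

## 2. Formal background

We choose units in which $kT=1$ and the diffusion constant is $1$. To restore the latter, replace $\tau$ by $D\tau$. We write $S$ for Shannon entropy.

A **microstate** is a pair $(x,z)$. The position $x$ lies in a flat torus $\Omega$ of dimension $n\ge1$, with distance $|x-y|$. The internal memory $z$ takes finitely many values. Distributions over microstates have smooth, strictly positive densities $\rho(x,z)$. The **dissipation** $W_d$ is the entropy change plus the expected heat released.

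A **process** is a finite sequence of steps of two kinds.

- In a **driving step**, $z$ is frozen and $dx=F(t,x,z)\,dt+\sqrt2\,dB$, for a smooth force $F$. Then $\partial_t\rho=-\nabla\cdot(\rho v)$, where $v=F-\nabla\ln\rho$. The dissipation is $\int\langle|v|^2\rangle\,dt$ [1].
- An **internal step** takes no time. It leaves $x$ unchanged and replaces $z$ by $z'$ with probability $K(z'|x,z)$. Each entry of $K$ is smooth in $x$, and either positive or identically zero. The set of memory values may change. The expected heat is any smooth function of $(x,z)$ that makes the dissipation nonnegative for all distributions.

The heat function $-\ln\rho+\sum_{z'}K\ln(K\rho)$ gives an internal step the dissipation $\mathrm{KL}(r\Vert\rho)-\mathrm{KL}(Kr\Vert K\rho)$ on a distribution $r$. So any $K$ can be run without dissipation on any one chosen $\rho$, as in [8–10].

We use the following known result, in which $\mathcal W$ is the quadratic Wasserstein distance. Any smooth positive density $\rho$ on $\Omega$ can be driven to any other, $\rho'$, in any time $t>0$, by a potential force, with dissipation $\mathcal W(\rho,\rho')^2/t$ [11, 12]. Smoothness of the optimal flow on the torus follows from [18].

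Let $V$ be a finite set of logical states, stored in distinct wells $y_a\in\Omega$. Let $\Delta$ be the simplex of distributions on $V$, and let $G(b|a)$ be a stochastic map on $V$. A **$\delta$-implementation** of $G$ in time $\tau>0$ consists of microstate distributions $s_a$ and one process, such that:

1. the mean of $|x-y_a|^2$ under $s_a$ is at most $\delta$;
2. the duration is within $\delta$ of $\tau$;
3. the process takes each $s_a$ to within $\delta$ of $\sum_bG(b|a)s_b$ in $L^1$.

The last condition is an approximate form of the cyclic condition of [3]. It prevents the memory from accumulating a record of past inputs.

A function $W:\Delta\to\mathbb R$ is **realizable** for $(G,\tau)$ if it is the pointwise limit of $p\mapsto W_d(\sum_ap_as_a)$ along a sequence of $\delta$-implementations with $\delta\to0$.

Heat is linear in the initial distribution. Hence every process satisfies

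$$W_d\Big(\sum_ap_as_a\Big)=\sum_ap_aW_d(s_a)-I_{\rm initial}+I_{\rm final}, \tag{2}$$

where $I$ is the mutual information between the input $a$ and the microstate.

## 3. Realizable dissipation functions

An **ensemble** is a joint distribution of input and microstate, with smooth positive densities $\rho_a(x,z)$. Its total density is $\rho=\sum_a\rho_a$, and its **posterior** is $u_a=\rho_a/\rho$. Its **profile** is the law of $(x,u)$ on $\Omega\times\Delta$. Describing information by the law of a posterior is an idea of Blackwell [19].

In a driving step, all the $\rho_a$ obey the same Fokker–Planck equation. Therefore

$$\rho\,(\partial_tu_a+v\cdot\nabla u_a)=\nabla\cdot(\rho\nabla u_a). \tag{3}$$

For $v\in\mathbb R^n$, and vectors $\xi_a\in\mathbb R^n$ with $\sum_a\xi_a=0$, define

$$L_{v,\xi}f=v\cdot\nabla_xf-\sum_a\xi_a\cdot\nabla_x\partial_af-\sum_{a,a'}(\xi_a\cdot\xi_{a'})\,\partial_a\partial_{a'}f,$$

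where $\partial_a=\partial/\partial u_a$. For smooth $f(t,x,u)$, Eq. (3) and an integration by parts give

$$\frac d{dt}\langle f\rangle=\langle\partial_tf+L_{v,\nabla u}f\rangle. \tag{4}$$

We call a smooth function $f$ on $[0,\tau]\times\Omega\times\Delta$ a **certificate** if

$$\partial_tf+L_{v,\xi}f\le|v|^2\qquad\text{at every point, for all }v,\xi. \tag{5}$$

This is a linear matrix inequality in the derivatives of $f$. Taking $\xi$ large shows that certificates are convex in $u$. For measures $\mu,\nu$ of equal mass on $\Omega\times\Delta$, let

$$\Sigma_\tau(\mu,\nu)=\sup_f\Big[\int f(\tau,\cdot)\,d\nu-\int f(0,\cdot)\,d\mu\Big],$$

where the supremum is over certificates.

Now fix an input distribution $q$ with full support. Let $J(a,b)=q_aG(b|a)$ be the joint law of the input $V_0$ and the output $V_1$. For each possible output $b$, let $u^b$ be the posterior of $V_0$ given $V_1=b$. Writing $e_a$ for the vertices of $\Delta$, the ideal initial and final profiles are

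$$\mu_q=\sum_aq_a\,\delta_{(y_a,e_a)},\qquad \nu_q=\sum_b(Gq)_b\,\delta_{(y_b,u^b)}.$$

We abbreviate $\Sigma_\tau(G,q)=\Sigma_\tau(\mu_q,\nu_q)$.

**Theorem 1.** *In the model of Section 2, $W$ is realizable for $(G,\tau)$ if and only if both of the following hold:*

1. *$W(p)=S(Gp)-S(p)+p\cdot Q$ for some $Q\in\mathbb R^V$;*
2. *$W(q)\ge\Sigma_\tau(G,q)$ for every $q$ with full support.*

*For each such $q$, some realizable $W$ has $W(q)=\Sigma_\tau(G,q)$. Potential forces suffice throughout.*

To derive necessity, take a sequence of $\delta$-implementations with $\delta\to0$. Under $s_a$, the nearest well is $y_a$ with probability tending to one. So the ensembles $(q_as_a)$ and $(q_a\sum_bG(b|a)s_b)$ have profiles that converge weakly to $\mu_q$ and $\nu_q$.

Ensembles that are close in $L^1$ have close profiles, because $\rho f(x,u)$ is Lipschitz in the vector $(\rho_a)$ whenever $f$ is Lipschitz. Hence the true final profiles also converge to $\nu_q$. Since $I=S(q)-\langle S(u)\rangle$, the two informations in Eq. (2) converge to $S(V_0)$ and $I(V_0;V_1)$. The same argument applies to any input distribution after restricting to its support. This gives condition 1.

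Next let $f$ be a certificate. By Eqs. (4) and (5), a driving step increases $\langle f\rangle$ by at most its dissipation. An internal step replaces $u$ by its conditional mean given $(x,z')$, so by convexity it cannot increase $\langle f\rangle$. Rescaling the time argument of $f$ to the actual duration introduces an error $O(\delta)$. Letting $\delta\to0$ gives condition 2.

The converse is proved in Appendices A and B.

Combining Theorem 1 with Eq. (1) identifies the possible priors and residuals.

**Corollary.** *A realizable $W$ with full-support prior $q$ and residual $R$ exists if and only if*

$$R\ \ge\ \sup_p\big[\Sigma_\tau(G,p)-\mathrm{KL}(p\Vert q)+\mathrm{KL}(Gp\Vert Gq)\big],$$

*where $p$ ranges over distributions with full support.*

The residual must therefore cover the finite-time cost of every possible user, less the extra dissipation that Eq. (1) already assigns to that user.

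## 4. Discussion of the minimal dissipation

Certificates that do not depend on $u$ are the solutions of $\partial_tf+|\nabla f|^2/4\le0$. They give the usual transport bound between $q$ and $Gq$. To see what the other certificates add, write

$$T(\gamma)=\sum_{a,b}\gamma(a,b)\,|y_a-y_b|^2$$

for the transport cost of a joint distribution $\gamma$. Carrying each input directly to its output costs $T(J)/\tau$. A computer may do better by moving probability according to a cheaper $\gamma$, and letting diffusion exchange the inputs among the moving packets. However, once several inputs have been mixed, they must be sent to an output that is allowed for all of them.

To express this restriction, let $N(b)=\{a:G(b|a)>0\}$. A **route** from $a$ to $b$ is a sequence of steps

$$a\to A_1\to\cdots\to A_r\to b,\qquad \{a\}=A_1\subsetneq\cdots\subsetneq A_r=N(b).$$

A **routing** of $\gamma$ is a distribution over routes whose endpoints have law $\gamma$. We call $\gamma$ **compatible** with $J$ if some routing of $\gamma$ and some routing of $J$ put the same mass on every step. Define

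$$C(G,q)=\min\{T(\gamma):\gamma\text{ is compatible with }J\}.$$

This is a finite linear program.

**Theorem 2.** *For every $G$, every $q$ with full support and every $\tau>0$,*

$$\max\Big\{\frac{C(G,q)}\tau,\ \frac{T(J)}\tau-S(V_0|V_1)\Big\}\ \le\ \Sigma_\tau(G,q)\ \le\ \frac{T(J)}\tau .$$

*Moreover, $\tau\Sigma_\tau(G,q)$ tends to $T(J)$ as $\tau\to0$, and to $C(G,q)$ as $\tau\to\infty$.*

The proof is in Appendix D. Two special cases show the range of possibilities.

If all entries of $G$ are positive, every route can go directly from $\{a\}$ to $V$. Then every coupling of $q$ and $Gq$ is compatible with $J$. To leading order, a slow computation costs no more than the change of distribution.

At the other extreme, suppose that any two inputs share at most one possible output. The step by which a route leaves $\{a\}$ then determines $b$, so only $J$ itself is compatible. In this case $\Sigma_\tau=T(J)/\tau$ at every duration. This covers deterministic maps. It also covers a noisy counter that either stays or advances on a ring of at least three wells. With uniform input, that counter leaves the distribution unchanged and always allows the particle to stay, yet it pays in full for every advance.

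## 5. Thermodynamics of a noisy NOT gate

Theorem 2 shows that the slow limit is discontinuous in $G$. With uniform input, a perfect NOT gate between wells at distance $\ell$ costs $\ell^2/\tau$. With any fixed error probability $\epsilon>0$, it costs $o(1/\tau)$. We now resolve the crossover.

Let $G_\epsilon$ flip a bit with probability $1-\epsilon$. Define $\Psi$ on $(0,1)$ by

$$c^2=\frac{2\,[1-(1+\beta)e^{-\beta}]}{\beta^2},\qquad \Psi(c)=1-e^{-\beta}-\beta c^2,\qquad \beta>0, \tag{6}$$

and set $\Psi(c)=0$ for $c\ge1$. Since $c^2=2\int_0^1re^{-\beta r}dr$ decreases from $1$ to $0$, the function $\Psi$ is well defined and continuous.

**Theorem 3.** *Let $q$ be uniform on two wells at distance $\ell$. Fix $c>0$ and set $\epsilon=c\ell/\sqrt{\pi\tau}$. Then*

$$\lim_{\tau\to\infty}\frac\tau{\ell^2}\,\Sigma_\tau(G_\epsilon,q)=\Psi(c).$$

The proof is in Appendix C. The function $\Psi$ is positive for $c<1$. It behaves as $1-\sqrt2\,c$ near $0$, and as $\frac32(1-c)^2$ just below $1$.

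The optimal device is a counterflow exchanger. A vanishing fraction of the probability forms a bridge between the two sides, and the two inputs diffuse through it in opposite directions. It is known that many partial equilibrations can approximate a swap [20, 21]. Theorem 3 gives the best possible performance of this mechanism, and shows that no other process in our model does better.

The saving belongs to the intended user. By Eq. (2), the average dissipation on the two deterministic inputs exceeds that on the uniform input by the binary entropy of $\epsilon$. This is much larger than $1/\tau$.

## 6. Conclusion

We have characterized the dissipation functions of an overdamped computer for every logical map and every duration. This determines the smallest residual in Eq. (1), and extends the optimal-transport form of the second law from distributions to stochastic maps. For general maps and durations our answer is a convex variational formula. It becomes explicit in the cases covered by Theorems 2 and 3.

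The lower bounds apply in particular to devices with no internal memory. The constructions use such a memory, and place no bound on its size or on the forces. We have not determined what is lost under those restrictions, nor the corresponding theory for inertial dynamics or for jump processes with bounded rates.

## Appendix A: Rearranging ensembles

In Appendices A and B all forces are potential. Unless stated otherwise, internal steps are chosen to dissipate nothing on the current total density.

**Lemma 1.** *Let two ensembles have profiles at Wasserstein distance $w$, and let $t,\eta>0$. There is a process of duration $t$ that dissipates at most $(w+\eta)^2/t$ on the first ensemble. It produces exactly the total density of the second, and produces the second ensemble itself up to $O(w+\eta)$ in $L^1$. The implied constant depends only on $|V|$.*

*Proof.* Take a finite, smooth, positive and sharply peaked partition of unity $\chi_i(x)$. Append $i$ to the memory with probability $\chi_i(x)$. This leaves the posterior unchanged. It cuts the first ensemble into pieces $k=(z,i)$, and we can make $(x,u)$ lie within $\eta/4$ of a constant $(x_k,u_k)$ in overall root mean square. Cut the second ensemble into pieces $l$ in the same way.

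The two resulting atomic measures have a coupling $\gamma_{kl}$ with root mean square distance at most $w+\eta/2$. Given $k$, append $l$ with probability proportional to $\gamma_{kl}$. In memory state $(k,l)$, drive the normalized density of piece $k$ optimally to that of piece $l$. By the triangle inequality, the total dissipation is at most $(w+\eta)^2/t$. Finally, forget $k$ and the partition index of $l$. The total density is now the required one.

Replacing the posterior by its constant on each piece changes either ensemble by $O(\eta)$ in $L^1$. Constant posteriors remain constant under Eq. (3), and Markov evolution contracts $L^1$. So the final error is $O(\eta+\sum\gamma_{kl}|u_k-u_l|)=O(w+\eta)$. ∎

Consider the quadruples $(\mu,\nu,t,w)$ for which some process of duration $t$ takes an ensemble with profile $\mu$ to one with profile $\nu$, dissipating at most $w$. Let $\mathcal A$ be the closure of this set, with the weak topology on profiles.

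**Lemma 2.**

1. *$(\mu,\mu,t,0)\in\mathcal A$ for every probability measure $\mu$ and every $t>0$.*
2. *If $(\mu,\lambda,t,w)$ and $(\lambda,\nu,t',w')$ lie in $\mathcal A$, so does $(\mu,\nu,t+t',w+w')$.*
3. *For fixed $t$, the set of $(\mu,\nu,w)$ with $(\mu,\nu,t,w)\in\mathcal A$ is closed and convex.*

*Proof.* Narrow packets with constant posteriors approximate any atomic measure, so profiles are dense. Part 1 then follows from Lemma 1 with two equal ensembles.

For part 2, join approximating processes by Lemma 1. The distance between the two intermediate profiles tends to zero, so the joining step can have vanishing duration and dissipation. The second process receives exactly its intended total density, so its dissipation is unchanged. By $L^1$ contraction, its final profile changes by $o(1)$.

For part 3, equalize the durations using Lemma 1. Then run the two processes side by side on disjoint sets of memory values. ∎

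## Appendix B: Completeness of the certificates

We first show that $(\mu_q,\nu_q,\tau,\Sigma)\in\mathcal A$, where $\Sigma=\Sigma_\tau(G,q)$. The separation argument below follows the use of convex duality in optimal control [22].

Equation (5) with $\xi=0$ gives $f(\tau,y_b,e_a)-f(0,y_a,e_a)\le|y_a-y_b|^2/\tau$. By convexity in $u$,

$$0\le\Sigma\le T(J)/\tau<\infty. \tag{7}$$

**Step 1: separation.** Contract $\Delta$ slightly toward its center, to a simplex $\Delta'$. Let $\mu',\nu'$ be the images of $\mu_q,\nu_q$. Condition (5) is invariant under affine changes of $u$, so the supremum for $\mu',\nu'$ over certificates on $\Delta'$ is still $\Sigma$.

Let $k=k_1(t)k_2(x,u)$ be a smooth nonnegative mollifier of radius $\delta$, where $\delta$ is less than the distance from $\Delta'$ to the boundary of $\Delta$. Write $k_m$ for its translate to a point $m\in[0,\tau]\times\Omega\times\Delta'$. Set $\tilde\mu=k_2*\mu'$, $\tilde\nu=k_2*\nu'$, and

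$$\Gamma=k_1(t-\tau)\,\tilde\nu-k_1(t)\,\tilde\mu.$$

In the Banach space $C([-\delta,\tau+\delta]\times\Omega\times\Delta)\times\mathbb R$, consider the closed convex cone generated by $(0,1)$ and all the pairs

$$\big((-\partial_t+L^*_{v,\xi})k_m,\ |v|^2\big),$$

where $L^*$ is the formal adjoint of $L$. We claim that this cone contains $(\Gamma,\Sigma)$.

Otherwise, the Hahn–Banach theorem gives a signed measure $\lambda$ and a number $\theta\ge0$ such that the smooth function $f(m)=\int k_m\,d\lambda$ satisfies

$$\partial_tf+L_{v,\xi}f\le\theta|v|^2,\qquad \int f(\tau,\cdot)\,d\nu'-\int f(0,\cdot)\,d\mu'>\theta\Sigma.$$

If $\theta>0$, the certificate $f/\theta$ contradicts the definition of $\Sigma$. If $\theta=0$, large multiples of $f$ contradict Eq. (7). This proves the claim.

So for every $\eta>0$ there are finitely many pairs $(v_i,\xi_i)$, and nonnegative multiples $r_i$ of translates of $k$, such that

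$$\Big\Vert\sum_i(-\partial_t+L_i^*)r_i-\Gamma\Big\Vert_\infty\le\eta,\qquad \sum_i|v_i|^2\!\int r_i\le\Sigma+\eta,$$

where $L_i=L_{v_i,\xi_i}$. Define densities on $\Omega\times\Delta$ by

$$M_t=\sum_ir_i(t)+\tilde\mu\int_t^\infty k_1+\tilde\nu\int_{-\infty}^{t-\tau}k_1.$$

Then $M_{-\delta}=\tilde\mu$, $M_{\tau+\delta}=\tilde\nu$, and

$$M_t\ge\sum_ir_i(t),\qquad \Big|\partial_tM_t-\sum_iL_i^*r_i(t)\Big|\le\eta. \tag{8}$$

**Step 2: a physical move for each $L_i$.** For small $\sigma$, cut off the coordinate function near $0\in\Omega$ to get a smooth map $\psi:\Omega\to\mathbb R^n$ with $|\psi|=O(\sigma)$, $|\nabla\psi|=O(1)$, and $\psi(x)=x$ for $|x|\le\sigma$. Let $\varrho$ be a smooth positive probability density with mass at least $1-\sigma$ on that ball.

Start with total density $\varrho(x-x_0)$ and posterior $u_0+\xi_i\cdot\psi(x-x_0)$. For small $\sigma$, this is an ensemble whenever $(x_0,u_0)$ lies in the support of some $r_i(t)$.

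Translate the density at velocity $v_i$. As current velocity, use the $L^2(\varrho)$ projection $\hat v_i$ of $v_i$ onto gradient fields. It is smooth, satisfies $\nabla\cdot(\varrho\hat v_i)=\nabla\cdot(\varrho v_i)$, and is produced by a potential force. The dissipation rate is at most $|v_i|^2$. Comparison with the gradient field $\nabla(v_i\cdot\psi)$ shows that $\hat v_i-v_i\to0$ in $L^2(\varrho)$ as $\sigma\to0$.

Equation (3) is linear, preserves constants and obeys the maximum principle. So the profile after time $h$ is the translate by $(x_0,u_0)$ of a fixed measure $P^i_h$, whose posterior component is $O(\sigma)$. Apply Eq. (4) to reflected translates of $r_i(t)$. Letting first $h\to0$ and then $\sigma\to0$, we obtain

$$P^i_0*r_i(t)\to r_i(t),\qquad \frac{(P^i_h-P^i_0)*r_i(t)}h\to L_i^*r_i(t), \tag{9}$$

uniformly in $(t,x,u)$.

**Step 3: assembling the moves.** Divide $[-\delta,\tau+\delta]$ by times $t_j$ with spacing $h$. Let $b=2\eta(\tau+2\delta)$, and define densities on $\Omega\times\Delta$ by

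$$M^0=\tilde\mu+b,\qquad M^{j+1}=M^j+\sum_i(P^i_h-P^i_0)*r_i(t_j).$$

They all have the same mass, $1+O(\eta)$. By Eqs. (8) and (9), $|M^j-b-M_{t_j}|\le b/2+o(1)$. Hence, for suitably small $\sigma$ and $h$,

$$M^j\ge\sum_iP^i_0*r_i(t_j).$$

The passage from $M^j$ to $M^{j+1}$ is therefore a mixture of the moves of Step 2, with weights $r_i(t_j)$, and of an idle move on the nonnegative remainder. After normalization, Lemma 2 places each passage in $\mathcal A$, and then their concatenation. The total dissipation is at most $\Sigma+\eta+o(1)$, and the endpoints are within $O(\eta)$ of $\tilde\mu$ and $\tilde\nu$.

Let $\eta\to0$, then $\delta\to0$, then $\Delta'\to\Delta$. Since $\mathcal A$ is closed, $(\mu_q,\nu_q,\tau,\Sigma)\in\mathcal A$.

**Step 4: proof of Theorem 1.** Choose increasingly narrow densities $s_a$. By Lemma 1, we can attach the ensembles $(q_as_a)$ and $(q_a\sum_bG(b|a)s_b)$ to the two ends of the processes just found, at vanishing cost in time and dissipation. This gives $\delta$-implementations, with $\delta\to0$, whose dissipation at $q$ has limit superior at most $\Sigma$.

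Since $q$ has full support, Eq. (2) shows that the nonnegative numbers $W_d(s_a)$ stay bounded. A subsequence therefore defines a realizable $W$. By necessity, $W(q)=\Sigma$.

Let $\mathcal Q$ be the set of vectors $Q$ that are realizable with potential forces. It is closed, by a diagonal argument, and it is bounded below. It is closed under increasing coordinates, since an initial internal step can release any extra nonnegative heat that depends on $x$.

It is also convex, because two implementations can be run side by side on disjoint memory values, with fixed weights. To equalize their durations first, append the process of Lemma 1 with equal ensembles, for uniform input. Its dissipation and its loss of information are arbitrarily small. So by Eq. (2), its dissipation is small for every input.

A set with these properties is the intersection of its supporting half-spaces with nonnegative normals. Strictly positive normals suffice, because the set is bounded below. For a normal $q$ with full support, we have shown that

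$$\min_{Q\in\mathcal Q}q\cdot Q=S(q)-S(Gq)+\Sigma_\tau(G,q).$$

This proves Theorem 1. ∎

## Appendix C: Analysis of the NOT gate

### Conventions

From now on we rescale time to $t\in[0,1]$. Condition (5) becomes

$$\partial_tf+v\cdot\nabla_xf+\tau L_{0,\xi}f\le|v|^2/\tau. \tag{10}$$

The following rules for bounding $\Sigma$ are immediate from its definition.

- Costs are subadditive under superposition and concatenation.
- Moving mass $m$ a distance $d$ in physical time $t'$, at fixed posterior, costs at most $md^2/t'$.
- Merging packets at one position, and averaging their posteriors, is free and instantaneous.
- Applying an affine map to all posteriors does not increase the cost.

For lower bounds we may use functions that are continuous on $\Delta$ and satisfy (10) smoothly in its interior. To see this, contract $\Delta$ and pass to the limit.

A **subsolution** is a Lipschitz function with $\partial_t\phi+|\nabla\phi|^2/4\le0$ almost everywhere. Extend it in time with a steep negative slope, and convolve with a mollifier. By convexity, this gives smooth subsolutions that converge uniformly to it. A smooth subsolution satisfies $\partial_t\phi+v\cdot\nabla\phi\le|v|^2$ for all $v$.

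Rescale space and physical time so that $\ell=1$, and let $u\in[0,1]$ be the posterior of input $0$. For $0<c<1$, take $\beta$ from Eq. (6) and put

$$\alpha=1-e^{-\beta},\qquad g(t)=\sqrt{1-4\alpha t(1-t)},\qquad d=\frac{1-g}2,\qquad P=\frac{2\alpha}{\beta(1+g)}.$$

Then

$$\frac d{t(1-t)}=\beta P,\qquad \beta P\,(g+d)=\alpha,\qquad \int_0^1\frac Pg\,dt=1,\qquad \int_0^1P^2\,dt=c^2. \tag{11}$$

The first two identities are algebraic. For the integrals, substitute $\alpha=\tanh^2\theta$ and $2t-1=\sinh r/\sinh\theta$, so that $g=\cosh r/\cosh\theta$. The integrals $K_j=\int_{-\theta}^\theta(\cosh r+\cosh\theta)^{-j}dr$ satisfy $K_1=\beta/\sinh\theta$ and $K_2\sinh^2\theta=K_1\cosh\theta-\tanh\theta$. They give

$$\int_0^1\frac{dt}{g(1+g)}=\frac\beta{2\alpha},\qquad \int_0^1\frac{dt}{(1+g)^2}=\frac{\alpha-(1-\alpha)\beta}{2\alpha^2}.$$

### Upper bound

Parametrize a shortest path from $y_0$ to $y_1$ by $x\in[0,1]$. Put $R=\tau^{-1/4}$. Let $U$ solve

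$$U_t=\frac{P^2}{4\tau}\,U_{rr}\quad\text{on }[-R,R],\qquad U_r(t,\pm R)=0,\qquad U(0,r)=\mathbf 1_{r>0}.$$

Write $\eta(t)=U(t,-R)=1-U(t,R)$. By reflection, $U$ is a square wave convolved with a Gaussian of variance at most $c^2/(2\tau)$. The mean absolute value of that Gaussian is at most $c/\sqrt{\pi\tau}$. Hence

$$\eta(t)\le2e^{-\sqrt\tau/c^2},\qquad \int_{-R}^R|U(1,r)-\mathbf 1_{r>0}|\,dr\le\frac c{\sqrt{\pi\tau}}. \tag{12}$$

The **bridge** is the image of Lebesgue measure on $(\lambda,r)\in[0,1]\times[-R,R]$ under $x=d(t)+\lambda g(t)$ and $u=U(t,r)$. Let $b(t)$ be the integral of a certificate $f$ over the bridge. Differentiate $b$, integrate by parts in $r$, and apply Eq. (10) with $\xi=-PU_r/(2\tau)$. This gives

$$b'(t)+\frac P2\iint f_{xu}U_r\,d\lambda\,dr\le O(R/\tau),$$

with a constant independent of $f$. The double integral can be evaluated. Suppressing the time argument of $f$, the second term on the left equals

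$$\frac P{2g}\big[f(1-d,1-\eta)+f(d,\eta)-f(d,1-\eta)-f(1-d,\eta)\big].$$

Thus, at total cost $O(R/\tau)$, the bridge converts posterior $1-\eta$ into $\eta$ at its left end, and does the reverse at its right end. It processes mass at rate $P/(2g)$ at each end.

Bring the mass needed at time $t$ from the nearer well during $[0,t]$, and return it to that well during $[t,1]$. By Eq. (11), each well supplies mass $1/2$, and the cost of this motion is

$$\frac1\tau\int_0^1\frac Pg\,\frac{d^2}{t(1-t)}\,dt=\frac1\tau\int_0^1\frac Pg\,(\alpha-\beta Pg)\,dt=\frac{\Psi(c)}\tau.$$

Add a first and a last stage, each of physical duration $\delta\tau$. The first stage lays out the bridge, and prepares the slightly impure supplies by moving a little mass to the opposite well. The last stage sends the part $r>0$ of the bridge to $y_1$ and the part $r<0$ to $y_0$, and merges the packets in each well. Both stages move mass $o(1)$, so they cost $o(1/\tau)$.

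Normalize the total mass from $1+2R$ to $1$. By symmetry and Eq. (12), the result is $G_{\epsilon'}$ with $\epsilon'\le(c+o(1))/\sqrt{\pi\tau}$. Mixing with the idle move raises the error to any larger value at no extra cost.

To account for the two extra stages, use this construction with a slightly smaller $c$, and let $\delta\to0$. Continuity of $\Psi$ gives the upper bound. For $c\ge1$, use the construction with $\beta\to0$.

### Lower bound

Only $c<1$ needs proof. We combine two functions of position with two functions of the posterior.

On $x\in[0,1]$, let

$$\phi=\frac{x^2}t\quad(x\le d),\qquad\qquad \phi=\alpha-\frac{(1-x)^2}{1-t}\quad(x\ge1-d).$$

On the gap $[d,1-d]$, use the quadratic in $x$ that makes $\phi$ continuously differentiable. It exists because, by Eq. (11), the increment $\alpha-\beta Pd$ across the gap equals the width $g$ times the mean $\beta P$ of the two end slopes.

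The quantity $\phi_t+\phi_x^2/4$ vanishes outside the gap. Inside, it is a quadratic in $x$ that vanishes at both ends. The coefficient of $x^2$ in $\phi$ there is $a=g'/(1+g)$. So the leading coefficient of $\phi_t+\phi_x^2/4$ is

$$a'+a^2=\frac{g''}{1+g}\ge0.$$

Hence $\phi_t+\phi_x^2/4\le0$ everywhere. The first derivatives of $\phi$ are bounded, so $\phi$ is a subsolution. So is $\bar\phi(t,x)=\phi(t,1-x)$. Their half-difference $\omega=(\phi-\bar\phi)/2$ satisfies $|\omega_x|\le\beta P$.

Transfer these functions to $\Omega$ through the $1$-Lipschitz coordinate $\min\{|x-y_0|,1\}$. Fix a small $\delta>0$. Smooth them so that their values change by at most $\delta$ and $|\nabla\omega|\le(1+\delta)\beta P$.

Next let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The use of Gaussian quantiles here is in the spirit of semigroup proofs of Gaussian isoperimetry [23]. For $0<s<1$, put $\zeta=\Phi^{-1}(u)$ and $k=\sqrt{s/(1-s)}$, and define

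$$h(s,u)=2\Phi\Big(\frac\zeta{\sqrt{1-s}}\Big)-1,\qquad B(s,u)=\sqrt\pi\int_0^u\big[1-2\Phi(k\,\Phi^{-1}(u'))\big]\,du'.$$

Then $0\le B\le\sqrt\pi\min\{u,1-u\}$. Differentiation gives

$$B_s=\frac{\sqrt\pi\,\varphi(k\zeta)\varphi(\zeta)}{k(1-s)},\qquad B_{uu}=-\frac{2\sqrt\pi\,k\,\varphi(k\zeta)}{\varphi(\zeta)},\qquad h_u=\frac{2\sqrt{2\pi}\,\varphi(k\zeta)}{\sqrt{1-s}},$$

and therefore

$$4B_s|B_{uu}|=h_u^2. \tag{13}$$

Use the clock $s(t)=\delta+(1-2\delta)c^{-2}\int_0^tP^2$. Obtain $H(t,u)$ by composing $h(s(t),u)$ with a smooth nondecreasing map of $[-1,1]$ to itself, with slope at most $1+\delta$, that equals $\pm1$ near $\pm1$. Define

$$f=\frac1\tau\Big(\frac{1+H}2\,\phi+\frac{1-H}2\,\bar\phi\Big)-\kappa B(s(t),u),\qquad \kappa=\frac{(1+5\delta)\beta c}{\sqrt\tau}.$$

Since $\phi$ and $\bar\phi$ are subsolutions, the left side of Eq. (10) minus the right side is at most

$$-\big(\kappa\dot sB_s-\omega H_t/\tau\big)+|\nabla\omega|\,|H_u|\,|\xi|-\big(\tau\kappa|B_{uu}|+\omega H_{uu}\big)|\xi|^2.$$

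The derivatives of $H$ vanish for $u$ outside a compact subset of $(0,1)$, and there this expression is nonpositive. On that compact set, $\dot sB_s$ and $|B_{uu}|$ are bounded below. So within each bracket, the term containing $\omega$ is a relative correction of order $\tau^{-1/2}$. By Eq. (13),

$$4\tau\kappa^2\dot sB_s|B_{uu}|=(1+5\delta)^2(1-2\delta)\,\beta^2P^2h_u^2,$$

whereas $|\nabla\omega|^2H_u^2\le(1+\delta)^4\beta^2P^2h_u^2$. For small $\delta$ and large $\tau$, the discriminant in $|\xi|$ is negative. Hence $f$ satisfies Eq. (10).

For large $\tau$ we have $H=1$ at $u\in\{1,1-\epsilon\}$, and $H=-1$ at $u\in\{0,\epsilon\}$. Evaluating $f$ on the initial and final profiles gives

$$\tau\Sigma_\tau\ge\alpha-2\delta-\tau\kappa\sqrt\pi\,\epsilon=\alpha-2\delta-(1+5\delta)\beta c^2.$$

Letting $\delta\to0$ proves Theorem 3. ∎

## Appendix D: Fast and slow computations

The upper bound $T(J)/\tau$ in Theorem 2 is Eq. (7).

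### The entropy bound

For smooth subsolutions $\phi_a$, take $f=\sum_au_a(\phi_a/\tau+\ln u_a)$. With $v_a=v-\tau\xi_a/u_a$, the left side of Eq. (10) equals

$$\frac1\tau\sum_au_a(\partial_t\phi_a+v_a\cdot\nabla\phi_a)-\tau\sum_a\frac{|\xi_a|^2}{u_a}\ \le\ \frac1\tau\sum_au_a|v_a|^2-\tau\sum_a\frac{|\xi_a|^2}{u_a}=\frac{|v|^2}\tau.$$

Let $\phi_a$ approximate $|x-y_a|^2/(t+\eta)$, and let $\eta\to0$. This gives $\Sigma_\tau\ge T(J)/\tau-S(V_0|V_1)$, and hence the limit as $\tau\to0$.

### The routing bound

By linear programming duality, we can assign real lengths $l$ to the steps of routes, and numbers $\theta(a,b)$ to their endpoints, such that $\sum J\theta=C(G,q)$ and

$$\theta(a,b)\ \le\ \text{the length of any route from }a\text{ to }b\ \le\ |y_a-y_b|^2. \tag{14}$$

Give length zero to steps that lie on no route. For $a\in A\subseteq V$, let $l_-(a,A)$ and $l_+(a,A)$ be the least and greatest lengths of increasing chains $a\to\{a\}\to\cdots\to A$. For nonempty $A$ and $\eta>0$, define

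$$f_A(t,x,u)=\min_{a\in A}\Big[\frac{|x-y_a|^2}{t+\eta}-l_+(a,A)\Big]+\sum_{a\in A}u_a\,l_-(a,A).$$

Each $f_A$ is a subsolution in $(t,x)$ and is affine in $u$.

Suppose that $A\subsetneq A'$ and that $u$ is supported in $A$. Extend chains by the step $A\to A'$. The minimum for $A'$ is then at most the minimum for $A$ minus $l(A,A')$. The sum for $A'$ is at most the sum for $A$ plus $l(A,A')$. So

$$f_{A'}\le f_A\qquad\text{when }u\text{ is supported in }A. \tag{15}$$

Also $f_{\{a\}}(0,y_a,e_a)=0$, and Eq. (14) gives

$$f_{N(b)}(1,y_b,u^b)\ge\sum_au^b_a\,\theta(a,b)-O(\eta).$$

Smooth all the $f_A$ in $(t,x)$ with one mollifier. This preserves Eq. (15), and we can make it change values by at most $\eta$.

We glue these functions with logarithmic cutoffs, a device borrowed from Harnack estimates [24]. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-2$ and to $1$ above $-1$. For large $\Lambda$, put $\chi_a=\chi(\Lambda^{-1}\ln u_a)$ and

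$$F=\sum_{A\ne\emptyset}f_A\prod_{a\in A}\chi_a\prod_{a\notin A}(1-\chi_a).$$

Some $\chi_a$ always equals $1$, so the weights sum to one. Hence $F$ is a subsolution for each fixed $u$.

Wherever the derivatives of $\chi_a$ are nonzero, we have $e^{-2\Lambda}\le u_a\le e^{-\Lambda}$. There, $\partial F/\partial\chi_a$ is an average of differences $f_{A\cup\{a\}}-f_A$, over sets $A$ that contain every $a'$ with $u_{a'}>e^{-\Lambda}$. So Eq. (15) gives $\partial F/\partial\chi_a\le Ke^{-\Lambda}$. Here and below, $K$ denotes constants that do not depend on $\Lambda$.

The derivatives of the cutoff are

$$\frac{d\chi_a}{du_a}=\frac{\chi'}{\Lambda u_a},\qquad \frac{d^2\chi_a}{du_a^2}=\frac{\chi''}{\Lambda^2u_a^2}-\frac{\chi'}{\Lambda u_a^2}.$$

The contribution of the last term is controlled by the one-sided bound just obtained. The gradient $\nabla_xf_A$ does not depend on $u$. So, with $\zeta_a=\xi_a/(u_a+e^{-2\Lambda})$, the chain rule gives

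$$L_{0,\xi}F\le K\Big(\frac{|\zeta|}\Lambda+\frac{|\xi||\zeta|}\Lambda+\frac{|\zeta|^2}{\Lambda^2}\Big).$$

Add the function $Z=\eta|u|^2-(\eta/\Lambda)\sum_a\ln(u_a+e^{-2\Lambda})$. It has size $O(\eta)$ uniformly in large $\Lambda$, and

$$L_{0,\xi}Z=-2\eta|\xi|^2-\frac\eta\Lambda|\zeta|^2.$$

Completing squares shows that, for large $\Lambda$, we have $L_{0,\xi}(F+Z)\le K/\Lambda$ for all $\xi$. Thus $(F+Z)/\tau-Kt/\Lambda$ satisfies Eq. (10).

For large $\Lambda$, the function $F$ equals $f_{\{a\}}$ at $e_a$, and equals $f_{N(b)}$ at $u^b$. Letting $\Lambda\to\infty$ and then $\eta\to0$ gives $\tau\Sigma_\tau\ge C(G,q)$.

### Attainment in the slow limit

Take an optimal $\gamma$, together with routings of $\gamma$ and $J$ that agree on every step. Fix $\delta>0$.

Apply the upper bound of Theorem 3 with $c=1$, followed by an affine map of the posteriors. It shows that two packets of equal mass in different wells can exchange posteriors up to $o(1)$. This takes any fixed fraction of $\tau$ and costs $o(1/\tau)$. The new posteriors lie on the segment between the old ones. Within one well, an exchange is only a relabeling.

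Split $\mu_q$ into finitely many packets. Give each packet at $y_a$ two routes that start at $a$: a *carrier* route from the routing of $\gamma$, and a *cargo* route from the routing of $J$. A packet keeps its carrier route, while its cargo route moves with its posterior.

Process the sets $A$ in order of increasing size. We maintain three properties for every packet:

- its two routes have reached the same set;
- its posterior is supported in that set;
- its posterior is within $o(1)$ of $e_a$, where $a$ is the origin of its cargo.

When $A$ is processed, every route through $A$ has reached it. For each step leaving $A$, the carriers and the cargoes that use it have the same total mass. We can therefore match them, one step at a time, by finitely many splittings and equal-mass exchanges among the packets at $A$. All these posteriors remain supported in $A$. Then advance both routes of each packet along their common step.

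The number of exchanges does not depend on $\tau$, so they all fit in time $\delta\tau$. In the remaining time, move each packet to the end of its carrier route, and merge. The total cost is

$$\frac{T(\gamma)}{(1-\delta)\tau}+o(1/\tau).$$

The resulting joint law $J'$ of input and output has first marginal $q$. It vanishes wherever $J$ does, and it tends to $J$. Hence $J=(1-r)J'+rJ''$, where $r\to0$ and $J''$ is a distribution with first marginal $q$. Use the above construction on a fraction $1-r$ of the mass, and direct transport according to $J''$ on the rest. This produces $J$ exactly, at an additional cost $o(1/\tau)$.

Letting $\tau\to\infty$ and then $\delta\to0$ completes the proof of Theorem 2. ∎
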